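# A SHARP THRESHOLD FOR THE MINIMUM RADIUS OF A HYBRID TRUST-REGION AND LINESEARCH ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Hallabi's hybrid algorithm for equality constrained optimization backtracks along trust-region steps whose radius is kept above a constant $\delta_{\min}$. We determine its worst-case number of iterations to reach a gradient of norm $\varepsilon$ in two cases, each of which isolates one component of the step.

For the tangential component (linear constraints, a feasible start, and exact Hessians that are bounded and $M$-Lipschitz), this number is $\Theta(\varepsilon^{-3})$ for fixed $\delta_{\min}$. The lower bound is attained with positive definite Hessians at the iterates. In a dimension that grows with $1/\varepsilon$, it holds for a broad class of deterministic monotone linesearches.

Moreover, for the Euclidean norm and unrestricted dimension, the radius $\sqrt{2\varepsilon/M}$ is a sharp threshold. With exact subproblem solutions and the constant radius $\nu\sqrt{\varepsilon/M}$, the worst case is $\Theta(\varepsilon^{-3/2})$ if $\nu<\sqrt2$ and $\Theta(\varepsilon^{-9/4})$ if $\nu>\sqrt2$.

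For exact normal steps (zero objective, a bounded Lipschitz Jacobian of arbitrary rank, and fixed $\delta_{\min}$), the worst case is $\Theta(\varepsilon^{-4})$.

**Key Words:** Equality Constrained, Linesearch, Lower Bound, Newton's Method, Non Regularity, Trust-Region, Worst-Case Complexity.

**AMS subject classification:** 65K05, 90C30, 90C60.

## 1. Introduction

A linesearch is an inexpensive way to recover from a poor Newton step, since it needs no new linear algebra. By itself it is not a safe globalization. Mascarenhas [11] and Jarre and Toint [8] give examples in which the damped Newton iterates fail to approach a stationary point.

A trust-region is safe. For an objective that is bounded below and has a bounded Hessian, it yields a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, as steepest descent does (Gratton, Sartenaer and Toint [6]). However, each rejected step calls for a new subproblem. Nocedal and Yuan [13] therefore proposed to backtrack along the rejected step.

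El Hallabi [7] carried this combination over to the problem

$$(EQCP)\equiv\begin{cases}\text{minimize}&f(x)\\ \text{subject to}&h(x)=0.\end{cases}$$

As in the approach of Byrd and Omojokun [14], the trial step is $u_k+y_k$. Its normal and tangential components come from

$$(N\text{-}STEP_p)\equiv\begin{cases}\text{minimize}&\frac12\|h(x_k)+\nabla h(x_k)^Tu\|_2^2\\ \text{subject to}&\|u\|_p\le\delta_k\end{cases}$$

and

$$(T\text{-}STEP_p)\equiv\begin{cases}\text{minimize}&(\nabla_xl(x_k,\lambda_k)+B_ku_k)^Ty+\frac12y^TB_ky\\ \text{subject to}&\nabla h(x_k)^Ty=0,\quad\|y\|_p\le\delta_k,\end{cases}$$

where $l$ is the Lagrangian. The steplength is chosen by backtracking on the augmented Lagrangian, and each iteration starts with $\delta_k\ge\delta_{\min}$.

Such a safeguard also appears in pure trust-region methods (e.g. Dennis, El-Alem and Maciel [5]). There it affects only the first trial of an iteration. Once re-solving is replaced by backtracking, no subproblem is ever solved with a radius below $\delta_{\min}$. This raises the question of how large $\delta_{\min}$ may be, and of what is lost when it is too large.

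We recall what is known for exact Hessians that are $M$-Lipschitz. No second order method improves on the order $\varepsilon^{-3/2}$ in all dimensions (Carmon, Duchi, Hinder and Sidford [1]). The constant radius $\frac12\sqrt{\varepsilon/M}$ attains this order (Luenberger and Ye [10]; see also [4] and [9]). Cartis, Gould and Toint [2], [3] showed that Newton's method can need about $\varepsilon^{-2}$ iterations, also with a trust-region or a linesearch. Jiang, Marumo, Jiang and Takeda [9] use a chain of this kind whose Newton steps have length a multiple of $\sqrt{\varepsilon/M}$. In these examples every unit step is accepted, and $\varepsilon^{-2}$ is the largest lower bound that we know in the literature for Newton's method with bounded steps. For constrained problems without regularity, O'Neill and Tang [15] obtain $O(\varepsilon^{-2})$ for the infeasibility measure of a Byrd–Omojokun method.

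In this work we consider the two cases, defined in Section 2, in which one component of the step vanishes. Under the smoothness hypotheses of Section 3, we prove the following.

1. **Tangential steps.** If $\delta_{\min}$ exceeds $\sqrt{2\varepsilon/M}$ by a fixed factor and $\varepsilon$ is small, then in high dimension the algorithm can need a multiple of $\delta_{\min}^{3/2}\varepsilon^{-3}$ iterations. No radius update and no linesearch that is admissible in the sense of Definition 2.1 avoids this. For the Euclidean norm and backtracking, the bound is attained up to a constant factor and an additive logarithm.
2. **The threshold.** For the Euclidean norm, if $\delta_{\min}$ is a fixed fraction of $\sqrt{2\varepsilon/M}$, then the usual bound $O(\varepsilon^{-2})$ holds, and a constant radius gives $O(\varepsilon^{-3/2})$. For a constant radius, the exponent thus jumps from $3/2$ to $9/4$ at the threshold.
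3. **Fixed dimension.** For fixed $\delta_{\min}$ and backtracking by a fixed factor, the exponent is $3$ for tangential steps already in three variables. It is $4$ for exact normal steps in four variables.

In the tangential examples, the Hessian is positive definite and the trust-region is inactive at every iteration counted. They are therefore also lower bounds for the damped Newton method with bounded steps.

We borrow one idea from [2], [3]: an accepted Newton step can restore a gradient of size $\varepsilon$ while lowering the objective by only $O(\varepsilon^2)$. We realize such a step with nearly the shortest possible length, and we insert a long series of rejected steps after each one.

In Section 2 we define the iteration, and in Section 3 we list the hypotheses. Section 4 contains the descent properties and the general upper bounds. The lower bound above the threshold is proved in Section 5, and the bounds below it in Section 6. Section 7 treats fixed dimension and the normal component. Section 8 contains concluding remarks.

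## 2. The hybrid iteration

In this section we define the iteration that we analyze. The text of [7] treats a rejected step in two ways. Its Subsection 3.4 re-solves the subproblems, whereas its introduction, its Theorems 5.1 and 6.1, and its conclusion backtrack. We study the second version, which is the hybrid one. We use none of the convergence results of [7]. Norms without a subscript are Euclidean.

**2.1. Two reductions.**

*Case (T).* The constraint is $h(x)=x_{n+1}$ on $\mathbb R^{n+1}$, the starting point is feasible, and $B_k$ is the exact Hessian. Then $u_k=0$, all trial points are feasible, and the augmented Lagrangian equals $f$ at these points. We let $\varphi$ be the restriction of $f$ to $\mathbb R^n$ and set $H_k=\nabla^2\varphi(x_k)$. For $p=2$, any linear constraints reduce to this situation by an isometry.

*Case (N).* We take $f\equiv0$, $\lambda_0=0$ and $B_k=0$. Then $y_k=0$, the least-norm multiplier step is zero, and the merit function is a multiple of $\varphi=\frac12\|h\|^2$. We set $H_k=\nabla h(x_k)\nabla h(x_k)^T$. The special multiplier step [7, (3.13)] is not triggered while $\|\nabla\varphi(x_k)\|$ exceeds its tolerance. We take that tolerance to be at most $\varepsilon$.

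In both cases we write $g_k=\nabla\varphi(x_k)$ and

$$q_k(s)=g_k^Ts+\tfrac12s^TH_ks,\qquad x_{k+1}=x_k+t_ks_k .$$

**2.2. The trial step.** Let $2\le p\le\infty$. The step $s_k$ is a global minimizer of $q_k$ subject to $\|s\|_p\le\delta_k$. For $p>2$ we also impose the test [7, (3.7)],

$$\max\big(g_k^Ts_k,\,q_k(s_k)\big)\le\mu\max\big(g_k^Ts_k^c,\,q_k(s_k^c)\big).\tag{2.1}$$

Here $\mu\in(0,1)$, and the Cauchy point $s_k^c$ minimizes $q_k$ along $-g_k$ in the trust-region. A step that fails (2.1) is replaced by $s_k^c$. This never happens when $H_k\succeq0$.

For $p=2$ we use the following characterization (Moré and Sorensen [12]). There is $\sigma_k\ge0$ such that

$$(H_k+\sigma_kI)s_k=-g_k,\qquad H_k+\sigma_kI\succeq0,\qquad\sigma_k(\delta_k-\|s_k\|)=0.\tag{2.2}$$

**2.3. The steplength.** Let $c_1,\beta\in(0,1)$. By *backtracking* we mean that $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

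$$\varphi(x_k+ts_k)-\varphi(x_k)\le c_1q_k(ts_k).\tag{2.3}$$

Our main lower bound covers many more rules.

DEFINITION 2.1. *In case (T), a linesearch is admissible if it determines $t_k\in(0,1]$ deterministically from the points $x_i$, the steps $s_i$, and the values of $\varphi$ and $\nabla\varphi$ on the segments $S_i=[x_i,x_i+s_i]$, $i\le k$, in such a way that*

*(a) $\varphi(x_{k+1})\le\varphi(x_k)$;*

*(b) $t_k=1$ whenever $\varphi(x_k+s_k)-\varphi(x_k)\le q_k(s_k)$.*

Backtracking is admissible. So are interpolation and exact minimization over $S_k$, when they are applied after the unit step fails (2.3).

**2.4. The radius.** We always have $\delta_{\min}\le\delta_k\le\delta_{\max}$. The lower bounds of Sections 5 and 7 need nothing more. For the upper bounds we assume that there are constants $0<c_2<1<c_3$ with

$$\delta_{k+1}\le c_3\delta_k\ \text{ if }t_k=1,\qquad\delta_{k+1}\le\max(\delta_{\min},c_2\delta_k)\ \text{ if }t_k<1.\tag{2.4}$$

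The constant radius $\delta_k=\delta_{\min}$ satisfies (2.4).

## 3. Hypotheses

In this section we define the problem classes. Let $L,M,F>0$.

**TH)** In case (T), $\varphi$ is twice continuously differentiable, $\|\nabla^2\varphi\|\le L$, the Hessian is $M$-Lipschitz, and $\varphi(x_0)-\inf\varphi\le F$.

**NH)** In case (N), $h$ is continuously differentiable, $\|\nabla h\|^2\le L$, the Jacobian is $M$-Lipschitz, and $\varphi(x_0)\le F$.

In both cases $\|H_k\|\le L$. We let $N_\varepsilon$ be the first index with $\|g_k\|\le\varepsilon$. In dimension $n$, the Euclidean radius of the smallest trust-region is

$$\Delta=n^{1/2-1/p}\,\delta_{\min}.$$

Unless otherwise stated, $c$ and $C$ denote positive constants that depend only on $c_1,c_2,c_3,\beta,\mu$, and on the margin $\theta$ introduced below.

## 4. Descent properties

In this section we derive upper bounds from the decrease at each iteration. We assume TH or NH, backtracking, (2.4), and $\varepsilon\le L\delta_{\min}$. We fix a finite $N\le N_\varepsilon$ and put

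$$\pi=\frac{\mu\varepsilon^2}{6L},\qquad N_0=1+\frac{FL}{\varepsilon^2}+\log\frac{\delta_0}{\delta_{\min}}.$$

The first lemma is standard. For $p=2$ it is essentially the descent estimate of Nocedal and Yuan [13].

LEMMA 4.1. *For $k<N$ and $t\in[0,1]$, we have $q_k(ts_k)\le-t\pi$.*

*Proof.* We have $q_k(ts)=t[(1-t)g_k^Ts+tq_k(s)]$. So it suffices to bound both $g_k^Ts_k$ and $q_k(s_k)$ by $-\pi$.

Let $p>2$. The step of Euclidean length $\varepsilon/L$ along $-g_k$ is feasible and is no longer than $s_k^c$. Hence $g_k^Ts_k^c\le-\varepsilon^2/L$ and $q_k(s_k^c)\le-\varepsilon^2/(2L)$, and (2.1) gives the result.

Let $p=2$ and $a_k=-g_k^Ts_k$. From (2.2) we obtain

$$a_k=s_k^T(H_k+\sigma_kI)s_k,\qquad\|g_k\|^2\le(L+\sigma_k)a_k,\qquad-q_k(s_k)\ge a_k/2.\tag{4.1}$$

Also, (2.2) gives $\sigma_k\le L+\|g_k\|/\delta_k$. Therefore $a_k\ge\varepsilon^2/(2L+\varepsilon/\delta_{\min})\ge\varepsilon^2/(3L)$. □

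The following lemma shows that only the rejected steps at the minimum radius can be numerous. Let

$$E=\{k<N\mid t_k<1,\ \delta_k=\delta_{\min}\}.$$

LEMMA 4.2. *We have $N\le|E|+CN_0$.*

*Proof.* By Lemma 4.1, the number $U$ of unit steps is at most $F/(c_1\pi)$. Any other iteration outside $E$ has $t_k<1$ and $\delta_k>\delta_{\min}$. For such an iteration, either $\delta_{k+1}=\delta_{\min}$ or $\delta_{k+1}\le c_2\delta_k$.

The radius can increase only at unit steps, so the first alternative occurs at most $U+1$ times. If the second occurs $R$ times, then $\delta_{\min}\le\delta_0c_3^Uc_2^R$. This gives $R\le CN_0$. □

THEOREM 4.1. *Assume backtracking, (2.4), and $\varepsilon\le L\delta_{\min}$. Then*

$$N_\varepsilon\le C\big(N_0+FL^{3/2}M^{1/2}\Delta^{3/2}\varepsilon^{-3}\big)\quad\text{under TH},\tag{4.2}$$

$$N_\varepsilon\le C\big(N_0+F^{3/2}L^2M\Delta^2\varepsilon^{-4}\big)\quad\text{under NH}.\tag{4.3}$$

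*Proof.* Let $k\in E$, so that $\|s_k\|\le\Delta$.

Under TH, the error of the model at $ts_k$ is at most $Mt^3\Delta^3/6$. By Lemma 4.1, (2.3) holds for $t\le\min(1,\hat t)$, where $\hat t^{\,2}=6(1-c_1)\pi/(M\Delta^3)$.

Under NH, the linearized residual at $ts_k$ has norm at most $\sqrt{2F}$. It differs from $h(x_k+ts_k)$ by at most $Mt^2\Delta^2/2$. Put $\hat t=(1-c_1)\pi/(\sqrt{2F}M\Delta^2)$ and let $t\le\min(1,\hat t)$. Since $\pi\le-q_k(s_k)\le F$, we have $Mt^2\Delta^2\le\sqrt{2F}$. The actual change of $\varphi$ therefore exceeds $q_k(ts_k)$ by at most

$$\sqrt{2F}\,Mt^2\Delta^2\le(1-c_1)t\pi,$$

and (2.3) holds again.

In both cases the steplength $t_k/\beta\le1$ was rejected, so $t_k>\beta\hat t$. Hence $|E|\le F/(c_1\beta\hat t\pi)$, and Lemma 4.2 completes the proof. □

## 5. Above the threshold

In this section we show that the term $FL^{3/2}M^{1/2}\delta_{\min}^{3/2}\varepsilon^{-3}$ cannot be avoided. We first build a separable function with singular Hessians, on which one choice of subproblem solutions is slow. We then perturb it so that this choice is the only one.

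Throughout, $\chi_0:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

If the Hessian is $1$-Lipschitz, a Newton step of length $\eta$ leaves a gradient of norm at most $\eta^2/2$. The following lemma nearly attains this bound with a function whose infimum is only $-O(\eta^4)$.

LEMMA 5.1. *Let $\alpha\in(0,1)$. There are $C_\alpha,\eta_\alpha>0$ with the following property. For $0<\eta\le\eta_\alpha$ and $\xi=\alpha\eta^2/2$, there is a smooth function $G(v,z)$ on $\mathbb R^2$ such that*

*(a) $\|\nabla^2G\|\le3/2$, the Hessian is $\frac{1+\alpha}2$-Lipschitz, and $G\ge-C_\alpha\eta^4$;*

*(b) $G(0)=0$, $\nabla G(0)=0$, and $\nabla^2G(0)=\operatorname{diag}(1,0)$;*

*(c) in a neighborhood of the segment $[-\xi,0]\times\{\eta\}$,*

$$G(v,z)=\tfrac12\big(v+\xi+\alpha\eta(z-\eta)\big)^2-\tfrac12\xi^2.\tag{5.1}$$

*Proof.* For $X=(V,Z)$, let $P(X)=VZ^2/2-V^3/6$. Its Hessian

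$$\nabla^2P(X)=\begin{pmatrix}-V&Z\\Z&V\end{pmatrix}$$

is linear in $X$ and has norm $\|X\|$. Thus $\|D^3P\|=1$.

We use the standard logarithmic cutoff $\chi(X)=\chi_0(\log\|X\|/\log R)$, with $R\ge3$ and $\chi(0)=1$. For $j=1,2,3$ it satisfies

$$\|D^j\chi(X)\|\le C\|X\|^{-j}/\log R,$$

with an absolute constant $C$. This estimate is invariant under dilation.

Let $X_1=(0,1)$, $\chi_1(X)=\chi(X/2)$, and $\chi_2(X)=\chi(2R(X-X_1))$. Define the compactly supported functions

$$\Gamma(X)=\chi_1(X)P(X)-\chi_2(X)P(X-X_1),\qquad\Gamma_1(X)=\tfrac12\chi_2(X)Z(Z-1).$$

Since $\|D^{3-j}P(X)\|\le C\|X\|^j$, the Leibniz rule gives

$$\|D^3\Gamma-(\chi_1-\chi_2)D^3P\|\le C/\log R.$$

Because $|\chi_1-\chi_2|\le1$, we can fix $R=R(\alpha)$ so that $\alpha\sup\|D^3\Gamma\|<(1+\alpha)/2$. Now set

$$G(v,z)=\tfrac12v^2+\alpha\eta^3\,\Gamma(v/\eta,z/\eta)+\alpha^2\eta^4\,\Gamma_1(v/\eta,z/\eta).$$

The two bounds on the Hessian hold for small $\eta$. Since $\Gamma(0,Z)=0$, there is a constant $C'$, depending on $\alpha$, such that

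$$G\ge\tfrac12v^2-C'\eta^2|v|-C'\eta^4.$$

This proves (a).

Near the origin we have $\Gamma=P$ and $\Gamma_1=0$, which gives (b).

For $\|X-X_1\|<1/(2R)$ we have $\Gamma=V(Z-\frac12)$ and $\Gamma_1=\frac12Z(Z-1)$. Substitution gives (5.1) there. The scaled segment lies in this ball if $\eta<1/R$. □

We now fix the data of the construction. Let $\theta\in(0,1]$, write $\delta=\delta_{\min}$, and assume that $\delta^2\ge2(1+\theta)\varepsilon$. Put

$$\eta^2=(2+\theta)\varepsilon,\qquad\alpha=\frac{1+\theta/4}{1+\theta/2},\qquad\bar w=\frac{8\varepsilon}{\sqrt\delta},\qquad K=\Big\lfloor\frac{\theta\delta}{16\bar w}\Big\rfloor.$$

Then $\xi=(1+\theta/4)\varepsilon$ and $\eta\le(1-\theta/8)\delta$. We have $\delta\ge\sqrt\varepsilon$. So, for $\varepsilon$ below a bound that depends only on $\theta$,

$$\eta\le\eta_\alpha,\qquad\bar w<1,\qquad\xi<\frac{\theta\delta}{16},\qquad K\ge\frac{\theta\delta^{3/2}}{256\,\varepsilon}\ge1.\tag{5.2}$$

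Define the convex function $b$ by $b(0)=b'(0)=0$ and $b''(w)=\frac12\min(|w|,1)$. Then $b(w)=w^3/12$ on $[0,1]$, and by convexity

$$b(w)\ge\tfrac1{12}\,w\min(w,1)^2\qquad(w\ge0).\tag{5.3}$$

For an integer $J\ge2$, let

$$\varphi_0=\sum_{j=1}^JG(v_j,z_j)+\sum_{i=1}^{(J-1)K}b(w_i).\tag{5.4}$$

At the starting point $x_0$ we take $z_1=\eta$ and set all other coordinates to zero. Thus $\varphi_0(x_0)=0$.

We say that a point is *of type $j$ with residual $r\in(0,\xi]$* if:

- the blocks $(v_i,z_i)$ with $i<j$ equal $(-\xi,\eta)$;
- block $j$ equals $(r-\xi,\eta)$;
- the later blocks are zero;
- $0\le w_i\le\bar w$ for all $i$.

At such a point $\nabla^2\varphi_0\succeq0$ and $\|\nabla\varphi_0\|\ge r$.

Write $e_{v_j},e_{z_j},e_{w_i}$ for the coordinate vectors. At a point of type $j$ we use the steps

$$s=-re_{v_j}-\tfrac12\sum_iw_ie_{w_i}+d.\tag{5.5}$$

In a *delay step*, $d=\frac\delta2e_{w_i}$, where $i$ is the first index with $w_i=0$. In a *renewal step*, $d=\eta e_{z_{j+1}}$. In both cases $\nabla^2\varphi_0\,d=0$. Using (5.1), we obtain

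$$\nabla^2\varphi_0\,s=-\nabla\varphi_0.\tag{5.6}$$

Hence $s$ is an unconstrained minimizer of the quadratic model.

A *cycle* consists of $K$ delay steps followed by one renewal step. The following lemma shows that the linesearch cannot shorten a cycle.

LEMMA 5.2. *Assume (5.2). Perform $J-1$ cycles on $\varphi_0$ with any admissible linesearch. In cycle $j$, every step starts from a point of type $j$ with residual $r>\varepsilon$, and it satisfies $\|s\|_1<\delta$.*

*Proof.* We show by induction that cycle $j$ starts at a point of type $j$ with $r=\xi$ and $\|w\|_1\le\theta\delta/16$. This holds at $x_0$.

Consider a delay step from a point of type $j$ with $\|w\|_1\le\theta\delta/8$. Let $t$ be its steplength, and let $u=t\delta/2>0$ be the value given to the new coordinate. The other terms of (5.4) are convex along the step, and their total initial slope is $-r^2-\frac18\sum w_i^3$. Property (a) of Definition 2.1 therefore gives

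$$b(u)\le\frac{2u}\delta\Big(r^2+\frac18\sum_iw_i^3\Big).$$

From (5.3) and $r\le5\varepsilon/4$, we obtain

$$\min(u,1)^2\le\frac{24r^2}\delta+\frac{3\bar w^2\|w\|_1}\delta\le(37.5+24)\frac{\varepsilon^2}\delta<\bar w^2.$$

Hence $u<\bar w$ and $t<2\bar w/\delta$. The new point is of type $j$ with residual $(1-t)r$.

It follows that the $K$ delay steps increase $\|w\|_1$ by at most $K\bar w\le\theta\delta/16$. So the bound $\|w\|_1\le\theta\delta/8$ persists through the cycle. The delay steplengths add up to at most $\theta/8$, and therefore

$$r\ge(1-\theta/8)(1+\theta/4)\varepsilon>\varepsilon.$$

Now consider the full renewal step. Block $j$ changes by $-r^2/2$, as predicted. Block $j+1$ changes by $G(0,\eta)-G(0,0)=0$, as predicted. Each term $b(w_i)$ changes by $-7w_i^3/96$, against a predicted change of $-6w_i^3/96$. Property (b) therefore forces $t=1$. The new point is of type $j+1$ with residual $\xi$, and $w$ has been halved. This completes the induction.

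Finally, (5.2) gives $\|s\|_1\le\xi+\theta\delta/16+(1-\theta/8)\delta<\delta$. □

Let $N=(J-1)(K+1)$, and let $x_k,s_k,S_k$, for $0\le k<N$, be the points, steps and segments of this run. In the following lemma we make each step unique without changing anything that the linesearch sees.

LEMMA 5.3. *There is a smooth, compactly supported function $\Psi\ge0$ that vanishes on all the segments $S_k$ and has the following property. For every $\gamma>0$ and $k<N$, the Hessian of $\varphi_0+\gamma\Psi$ at $x_k$ is positive definite, and the Newton step there is $s_k$.*

*Proof.* Let $Y_k=\operatorname{span}(s_{k-1},s_k)$, with $Y_0=\operatorname{span}(s_0)$. We first claim that

$$Y_k\cap\ker\nabla^2\varphi_0(x_k)=\{0\}.\tag{5.7}$$

For $k=0$ this follows from (5.6). Let $k>0$, let $x_k$ be of type $j$, and let $\kappa_1s_{k-1}+\kappa_2s_k$ lie in the kernel. Denote the residuals of the two iterates by $r_{k-1}$ and $r_k$.

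Suppose that $s_{k-1}$ is a delay step with new coordinate $w_i$. Then $w_i>0$ at $x_k$, so $b''(w_i)>0$. Block $j$ and the coordinate $w_i$ give

$$\kappa_1r_{k-1}+\kappa_2r_k=0,\qquad\kappa_1\delta-\kappa_2w_i=0.$$

The four numbers $r_{k-1},r_k,\delta,w_i$ are positive, so $\kappa_1=\kappa_2=0$.

Suppose instead that $s_{k-1}$ is a renewal step. Then block $j-1$ gives $\kappa_1r_{k-1}=0$, and (5.6) then gives $\kappa_2=0$. This proves (5.7).

Next we claim that $x_k\notin S_i$ unless $i\in\{k-1,k\}$. If $i\le k-2$, the coordinate of the vector $d$ used at iteration $k-1$ is positive at $x_k$ and zero on $S_i$. If $i\ge k+1$, the coordinate of the vector $d$ used at iteration $k$ is zero at $x_k$ and positive on $S_i$.

Choose $\rho>0$ so small that the closed balls of radius $\rho$ about the points $x_k$ are disjoint, and the $k$th ball meets no segment other than $S_{k-1}$ and $S_k$. Let $\zeta\ge0$ be smooth, supported in the unit ball, and equal to $1$ near zero. Let $Q_k$ be the orthogonal projector with kernel $Y_k$. Put

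$$\Psi(x)=\frac12\sum_{k<N}\zeta\Big(\frac{x-x_k}\rho\Big)\|Q_k(x-x_k)\|^2.\tag{5.8}$$

Then $\Psi$ vanishes on every segment. So does $\nabla\Psi$, since $\Psi\ge0$.

The Hessian of $\varphi_0+\gamma\Psi$ at $x_k$ is $\nabla^2\varphi_0(x_k)+\gamma Q_k$. It is positive definite by (5.7). Since $Q_ks_k=0$, equation (5.6) shows that $s_k$ is the Newton step. □

THEOREM 5.1. *Let $\theta\in(0,1]$. There is $c>0$, depending only on $\theta$, with the following property. Assume that*

$$M\delta_{\min}^2\ge2(1+\theta)\varepsilon,\qquad\varepsilon\le cL^2/M,\qquad\varepsilon^2\le cFL.$$

*Then for every admissible linesearch there are a dimension $n$ and a problem satisfying TH such that, for every $p\in[2,\infty]$ and all radii $\delta_k\ge\delta_{\min}$,*

$$N_\varepsilon\ge c\,FL^{3/2}M^{1/2}\delta_{\min}^{3/2}\,\varepsilon^{-3}.\tag{5.9}$$

*At each iteration counted in (5.9), the Hessian is positive definite and the Newton step lies strictly inside the trust-region.*

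*Proof.* Measure $x$ in units of $R=L/(2M)$ and $\varphi$ in units of $MR^3$. This preserves admissibility, the three assumptions, and the right side of (5.9). So we may assume that $L=2$ and $M=1$.

For small $c$, (5.2) holds and $J=\lfloor F/(9C_\alpha\varepsilon^2)\rfloor$ is at least $2$. Since $\eta^4\le9\varepsilon^2$, we have $\varphi_0\ge-F$.

The Hessian of $\varphi_0$ is block diagonal. Its norm is therefore at most $3/2$, and its Lipschitz constant is at most $(1+\alpha)/2<1$. Consequently $\varphi=\varphi_0+\gamma\Psi$ satisfies TH for small $\gamma>0$.

Suppose that the algorithm, applied to $\varphi$, has followed the constructed run up to $x_k$. By Lemmas 5.2 and 5.3, the unique solution of its subproblem is $s_k$. The functions $\varphi$ and $\varphi_0$ agree on $S_0,\dots,S_k$, and so do their gradients. Hence the linesearch returns the same $t_k$.

By induction the two runs coincide, and $N_\varepsilon\ge(J-1)(K+1)$. Together with (5.2), this gives (5.9). □

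## 6. Below the threshold

In this section we show that the constant $2$ in Theorem 5.1 cannot be lowered. The estimate (4.2) is not sufficient, since it gives $\varepsilon^{-9/4}$ for every radius proportional to $\sqrt\varepsilon$. We will instead charge the rejected steps to earlier iterations that produced a large decrease.

Until Theorem 6.1 is proved, we assume TH, $p=2$, backtracking, and

$$\delta_k=\delta\ \text{ and }\ \|g_k\|>\varepsilon\quad(0\le k<N),\qquad M\delta^2\le2(1-\theta)\varepsilon,\tag{6.1}$$

where $\theta\in(0,1)$.

We measure $x$ in units of $\delta$ and $\varphi$ in units of $\varepsilon\delta$. In these units $\delta=\varepsilon=1$ and $M\le2(1-\theta)$. We use $\sigma_k$ and $a_k$ from (2.2) and (4.1), and we put

$$\kappa=\beta(1-c_1),\qquad T_{jk}=\sum_{j<i<k}t_i,\qquad I=\{j<N\mid\sigma_j>\theta/4\}.$$

Taylor's formula and (2.2) give

$$g_{k+1}=(1-t_k)g_k+t_k(e_k-\sigma_ks_k),\qquad\|e_k\|\le1-\theta.\tag{6.2}$$

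The first lemma shows that the iterations in $I$ are paid for by the decrease of $\varphi$.

LEMMA 6.1. *In the units above, for $k<N$,*

$$t_k\ge\min\big(1,\ \kappa\max(\sqrt{a_k},\sigma_k)\big).\tag{6.3}$$

*If $k\in I$, then $\varphi(x_k)-\varphi(x_{k+1})\ge c(1+a_k)$. Moreover, if $t_k=1$ and $k+1<N$, then $k\in I$.*

*Proof.* We have $\sigma_k\|s_k\|^2=\sigma_k$. So, for $t\in[0,1]$,

$$-q_k(ts_k)=(t-\tfrac12t^2)a_k+\tfrac12t^2\sigma_k\ge\tfrac12(ta_k+t^2\sigma_k).$$

The error of the model is at most $t^3/3$. Hence (2.3) holds whenever $t\le1$ and $t\le(1-c_1)\max(\sqrt{a_k},\sigma_k)$. This proves (6.3).

If $k\in I$, then $t_k\ge\kappa\theta/4$. The decrease is then at least $\frac12c_1t_k^2(a_k+\theta/4)\ge c(1+a_k)$.

Finally, if $t_k=1$ and $\|g_{k+1}\|>1$, then (6.2) gives $\sigma_k>\theta$. □

The second lemma shows that a short step can occur only if the gradient is nearly orthogonal to the earlier steps.

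LEMMA 6.2. *In the units above, if $j<k<N$ and $t_k<1$, then*

$$|s_j^Tg_k|\le C\,t_k\,(1+a_j)^{1/2}(1+T_{jk})^{1/2}.\tag{6.4}$$

*If $j+1<N$ and $t_{j+1}<1$, then*

$$\sigma_j\le C(1+a_j)^{1/2}.\tag{6.5}$$

*Proof.* By (6.3) we have $\sqrt{a_k}\le t_k/\kappa$ and $\sigma_k\le1/\kappa$. The Cauchy–Schwarz inequality for the semidefinite matrix $H_k+\sigma_kI$ gives

$$|s_j^Tg_k|^2\le a_k\;s_j^T(H_k+\sigma_kI)s_j.$$

We have $s_j^TH_js_j\le a_j$ and $\|H_k-H_j\|\le2(1+T_{jk})$. So the last factor is at most $a_j+2(1+T_{jk})+1/\kappa$. This proves (6.4).

If $t_j<1$ or $\sigma_j=0$, then $\sigma_j\le1/\kappa$. Otherwise $t_j=1$ and $\|s_j\|=1$, and (6.2) gives $\sigma_j\le1+|s_j^Tg_{j+1}|$. Now (6.5) follows from (6.4) with $k=j+1$. □

THEOREM 6.1. *Assume TH, $p=2$, backtracking, and (6.1). In the original units, put $\Lambda=(1+L\delta/\varepsilon)^{1/2}$. Then*

$$N\le C\Big(\frac{\varphi(x_0)-\varphi(x_N)}{\varepsilon\delta}+\Lambda\log(2\Lambda)\Big).\tag{6.6}$$

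*Proof.* We work in the normalized units, where $\Lambda^2=1+L$. Let $W=\varphi(x_0)-\varphi(x_N)$. By Lemma 6.1,

$$\sum_{j\in I}(1+a_j)\le CW,\tag{6.7}$$

and there are at most $1+CW$ unit steps. It remains to count the indices with $t_k<1$.

Put $\omega_k=\prod_{i<k}(1-t_i)$ and $\omega_{jk}=t_j\prod_{j<i<k}(1-t_i)$. Then $\sum_{j<k}\omega_{jk}\le1$ and $\omega_{jk}\le\exp(-T_{jk})$. Iterating (6.2), we obtain

$$g_k=\omega_kg_0+\sum_{j<k}\omega_{jk}(e_j-\sigma_js_j).\tag{6.8}$$

First, consider an index with $t_k<1$ and $\omega_k\|g_0\|>\theta/4$. Then $t_i<1$ for all $i\le k$. From (4.1) and (6.3), there is a constant $C_1\ge1$ such that

$$1<\|g_i\|\le C_1\Lambda\,t_i\qquad(i\le k).$$

Hence $\theta/4<C_1\Lambda\exp(-k/(C_1\Lambda))$. There are at most $C\Lambda\log(2\Lambda)$ such indices.

Second, consider an index with $t_k<1$ and $\omega_k\|g_0\|\le\theta/4$. In (6.8), collect the term $\omega_kg_0$, all the terms $e_j$, and the terms $\sigma_js_j$ with $j\notin I$. With their weights, they have total norm at most $\theta/4+(1-\theta)+\theta/4=1-\theta/2$. Taking the inner product of (6.8) with $g_k$ and using $\|g_k\|>1$, we obtain

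$$\frac\theta2\le\sum_{j\in I,\ j<k}\omega_{jk}\,\sigma_j\,|s_j^Tg_k|.$$

Every nonzero term has $t_{j+1}<1$, either because $j+1=k$ or because $\omega_{jk}\ne0$. So (6.4) and (6.5) both apply. Since $(1+T)^{1/2}\le\exp(T/2)$, this gives

$$1\le C\sum_{j\in I,\ j<k}(1+a_j)\,t_k\exp(-T_{jk}/2).\tag{6.9}$$

We have $T_{j,k+1}=T_{jk}+t_k$ and $t_k\le1$. Therefore, for each $j$,

$$\sum_{k>j}t_k\exp(-T_{jk}/2)\le\exp(1/2)\int_0^\infty\exp(-T/2)\,dT<4.$$

Summing (6.9) over the indices of the second kind and using (6.7), we find that there are at most $CW$ of them. □

The following corollary allows the radius to vary, and even to exceed the threshold.

COROLLARY 6.1. *Assume TH, $p=2$, backtracking, and (2.4). If $\varepsilon\le L\delta_{\min}$ and $M\delta_{\min}^2\le2(1-\theta)\varepsilon$, then*

$$N_\varepsilon\le C\big(N_0+L\delta_{\min}/\varepsilon\big).$$

*Proof.* Write $\delta=\delta_{\min}$. Split the set $E$ of Lemma 4.2 into maximal runs of consecutive indices.

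By (2.4), each run except the last is followed by a unit step of radius $\delta$, after which the gradient norm still exceeds $\varepsilon$. As in Lemma 6.1, (6.2) forces $\sigma_k>\theta$ for that step in the normalized units. So the step decreases $\varphi$ by at least $c\varepsilon\delta$. Hence there are at most $1+CF/(\varepsilon\delta)$ runs.

Apply Theorem 6.1 to each run. The decreases add up to at most $F$, and $\Lambda\log(2\Lambda)\le CL\delta/\varepsilon$. Therefore

$$|E|\le C\big(FL\varepsilon^{-2}+L\delta/\varepsilon\big),$$

and Lemma 4.2 completes the proof. □

We can now state the threshold.

THEOREM 6.2. *Fix $L,M,F,\delta_{\max}$ and $\nu>0$. Let $p=2$, use backtracking, and let $\delta_{\min}=\nu\sqrt{\varepsilon/M}$. As $\varepsilon\to0$, the supremum of $N_\varepsilon$ over all problems satisfying TH, in all dimensions, is*

*(a) $\Theta(\varepsilon^{-9/4})$ if $\nu>\sqrt2$, for every radius update satisfying (2.4), including the constant radius;*

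*(b) $O(\varepsilon^{-2})$ if $\nu<\sqrt2$, for every such update;*

*(c) $\Theta(\varepsilon^{-3/2})$ if $\nu<\sqrt2$ and $\delta_k=\delta_{\min}$ for all $k$.*

*Proof.* Part (a) follows from Theorems 4.1 and 5.1. Part (b) follows from Corollary 6.1. The upper bound in (c) follows from Theorem 6.1, since $\Lambda=O(\varepsilon^{-1/4})$.

For the lower bound in (c), take $n=1$, $x_0=0$, and $\varphi'(x)=-2\varepsilon\chi_0(x-F/(4\varepsilon))$. Then TH holds for small $\varepsilon$. The iterates must travel a distance $F/(4\varepsilon)$ in steps of length at most $\delta_{\min}$. □

## 7. Fixed dimension and the normal component

In this section we fix $\delta_{\min}$ and use backtracking. One direction can then serve for all the delay steps. The same construction handles both cases, and it also attains the dependence on the norm and the dimension in Theorem 4.1.

THEOREM 7.1. *Fix $L,M,F,\delta_{\min}>0$, $n\ge3$ and $p\in[2,\infty]$, and let $\Delta=n^{1/2-1/p}\delta_{\min}$. Use backtracking and any radii $\delta_k\ge\delta_{\min}$. There is $c>0$, depending only on $L,M,F,\beta$, such that the following hold for all sufficiently small $\varepsilon$.*

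*(a) Some $\varphi:\mathbb R^n\to\mathbb R$ satisfying TH has $N_\varepsilon\ge c\Delta^{3/2}\varepsilon^{-3}$, with positive definite Hessians at the iterations counted.*

*(b) Some $h:\mathbb R^{n+1}\to\mathbb R^{n+1}$ satisfying NH, for which $h(x)=0$ has a solution, has $N_\varepsilon\ge c\Delta^2\varepsilon^{-4}$.*

*Proof.* Multiplying $\varphi$ or $h$ by a positive constant does not change the iterates. So it suffices to satisfy the hypotheses with some absolute constants $L,M,F$.

*The data.* Write $x=(v,z,x')$ with $x'\in\mathbb R^{n-2}$. Let $\bar e$ be the Euclidean unit vector along $(0,0,1,\dots,1)$, and let $w=\bar e^Tx$. Put

$$\eta=\frac{\delta_{\min}}4,\qquad D=\frac{\delta_{\min}}{2\|\bar e\|_p}\ge\frac\Delta4,\qquad D_1=(1-\beta)D,\qquad J=\lfloor\varepsilon^{-2}\rfloor.$$

Let $t_*$ be the smallest power of $\beta$ that exceeds $7\varepsilon D_1^{-3/2}$ in part (a), or $8\varepsilon^2D_1^{-2}$ in part (b). For small $\varepsilon$ we have $t_*\le1/4$ and $t_*D_1\le1$. Put $a=t_*D/2$ and $K=\lfloor1/(4t_*)\rfloor$.

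Let $A:\mathbb R\to[0,J]$ be a smooth nondecreasing staircase that equals $j$ near $j\eta$, for $j=0,\dots,J$. We can arrange that $|A^{(i)}|\le C\eta^{-i}$ for $i=1,2,3$, with $C$ absolute. Set $r=v+2\varepsilon A(z)$.

For part (a), let $\psi\ge0$ be a fixed smooth function of compact support with $\psi(r)=r^2/2$ on $[-1,1]$. With $b$ as in Section 5, put

$$\varphi_0=\psi(r)-2\varepsilon^2A(z)+b\big((|w|-a)_+\big).$$

For part (b), redefine $b$ on $[0,\infty)$ by $b(0)=0$ and $b'(u)=\min(u,1)$. Put

$$h_0=\Big(r,\ \ \chi_0(z-J\eta)\sqrt{5-4\varepsilon^2A(z)}+b\big((|w|-a)_+\big)\Big),\qquad\varphi_0=\tfrac12\|h_0\|^2.$$

We start at $v=2\varepsilon$, $z=0$, $w=a$. If $\varepsilon\le\min(\frac12,\eta^3)$, then TH or NH holds with absolute constants. Also, $h_0$ vanishes when $r=w=0$ and $z\ge J\eta+1$.

*The run.* Consider a point with $z=j\eta$, $0\le j<J$, $|w|=a$, and $\varepsilon<r\le2\varepsilon$. In both parts, the gradient there is $re_v$ and the model matrix is $e_ve_v^T$. Hence the model is minimized by each of

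$$s=-re_v-\operatorname{sign}(w)D\bar e\quad\text{(delay)},\qquad s=-re_v+\eta e_z\quad\text{(renewal)}.$$

Both steps satisfy $\|s\|_p\le2\varepsilon+\delta_{\min}/2<\delta_{\min}$.

For a delay step, a trial steplength $t\ge t_*/\beta$ gives $|w|-a=(t-t_*)D\ge tD_1$. In part (b), the square root is at least $1$. So in both parts the change of $\varphi_0$ is at least

$$-4\varepsilon^2t+b(tD_1)\ \ge\ t\Big(\frac{b(t_*D_1)}{t_*}-4\varepsilon^2\Big)>0.$$

The first inequality holds by convexity of $b$. The second holds because $b(t_*D_1)/t_*$ equals $t_*^2D_1^3/12$ in part (a) and $t_*D_1^2/2$ in part (b). All these steplengths are therefore rejected.

The steplength $t_*$ sends $w$ to $-w$ and $r$ to $(1-t_*)r$. The actual change equals the predicted one, so $t_*$ is accepted.

A full renewal step increases $A$ by one and resets $r$ to $2\varepsilon$. It changes $\varphi_0$ by $-r^2/2$, where $r$ is the old value. This is again the predicted change, so the step is accepted.

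We perform $J$ cycles, each of $K$ delay steps and one renewal step. Throughout, $r\ge2\varepsilon(1-Kt_*)>\varepsilon$. The run has $J(K+1)\ge J/(4t_*)$ iterations, which is the number claimed.

*Uniqueness of the steps.* The iterates are distinct, and there are finitely many trial points. Choose disjoint balls of radius $\rho<1$ about the iterates that contain no trial point other than their centers. Let $Q_k$ be the orthogonal projector with kernel $\operatorname{span}(s_k)$.

In part (a), add $\gamma\Psi$ to $\varphi_0$, with $\Psi$ given by (5.8).

In part (b), choose $R_k\in\mathbb R^{(n-1)\times n}$ with $R_k^TR_k=Q_k$. Append to $h_0$ the $n-1$ components

$$\sqrt\gamma\,\sum_k\zeta\Big(\frac{x-x_k}\rho\Big)R_k(x-x_k).$$

In both parts, the values at all trial points and the gradients at all iterates are unchanged. The model matrix becomes $e_ve_v^T+\gamma Q_k$. It is positive definite because $e_v^Ts_k\ne0$. So $s_k$ is the unique solution of the subproblem.

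For small $\gamma$, the hypotheses still hold with absolute constants. The zeros of $h_0$ found above remain zeros.

Finally, in part (b) we add one variable on which $h$ does not depend, so that the system is square. The first $n$ components of every subproblem solution are still $s_k$. □

REMARK 7.1. For the $\ell_\infty$ norm, which is used in the experiments of [7], we have $\Delta=\sqrt n\,\delta_{\min}$. By Theorems 4.1 and 7.1, the factors $n^{3/4}$ and $n$ in the leading terms are attained.

REMARK 7.2. In part (b), the delay steps have $\|u_k\|/\|\nabla h(x_k)h(x_k)\|$ of order $\Delta/\varepsilon$. Hypothesis GCH.7 of [7] bounds this ratio. The example shows what can be lost when $(N\text{-}STEP_p)$ is solved exactly and no such bound is enforced.

## 8. Concluding Remarks

We have determined the cost of combining a minimum radius with backtracking in the two cases that isolate the components of the step. For fixed $\delta_{\min}$, the exponents are $3$ for tangential steps and $4$ for exact normal steps. Both exceed the exponent $2$ of steepest descent. These cases are instances of $(EQCP)$, so the lower bounds limit any complexity analysis of the full hybrid algorithm that covers them. Our upper bounds concern only these two cases.

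For Euclidean tangential steps, the safeguard preserves the bound $O(\varepsilon^{-2})$ when $\delta_{\min}$ is a fixed fraction of $\sqrt{2\varepsilon/M}$. It destroys that bound when $\delta_{\min}$ is larger than this threshold by any fixed factor. The values $\delta_{\min}=10^{-9}$ and $\varepsilon=10^{-11}$ used in [7] lie below the threshold when $M<2\cdot10^7$.

Our examples depend on $\varepsilon$, and their model matrices are nearly singular, so they do not describe typical behavior. We have not settled the critical value $\nu=\sqrt2$, nor whether the threshold is the same in fixed dimension.
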